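\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\tb}{\bm{t}}
\newcommand{\w}{\bm{w}}
\newcommand{\h}{\bm{h}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Unique Conditionally Independent Components for Analytic\\ Conditional Densities without a Log-Bilinear Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional density estimation is known to perform nonlinear independent component analysis when the log-density has the bilinear form $\w(\y)^{\top}\h(\x)$, which places the sources in an exponential family. Results for more general sources assume a variability condition and compare only smooth invertible demixing functions. Here, we show that uniqueness follows from the opposite of log-bilinearity. Suppose that $\x$ has a finite-dimensional sufficient reduction with a density, that the unnormalized log-density of $\y$ is analytic in this reduction and continuous in $\y$, and that no information about the reduction is carried by a log-bilinear term alone. We prove that the reduction has a unique finest decomposition into conditionally independent components, and that every measurable decomposition of it is a grouping of these components. Their number and dimensions need not be known, and the mixing need not be continuous. We then consider scalar analytic sources that are not exponential families and whose modulations nowhere repeat. Each such source is a function of a single feature in every sufficient, conditionally independent representation of $\x$, even when exponential-family sources and nuisance variables are also present. Finally, we prove that this recovery is stable under small excess log-loss, uniformly over mixing functions and encoders, though without an explicit rate.
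\end{abstract}

\section{Introduction}
A model of the conditional density $p(\y|\x)$ also provides a representation of $\x$. \citet{sasaki2018} made this precise for the log-bilinear model
\begin{align}
 \log p(\y|\x)=\w(\y)^{\top}\h(\x)-\log Z(\x). \label{bilinear}
\end{align}
They showed that an exact fit performs \emph{sufficient dimension reduction} (SDR). They also showed that it performs \emph{nonlinear independent component analysis} (ICA), up to a linear transformation of the sufficient statistics, when $\x$ is a mixture of sources that are conditionally independent given $\y$ and follow an exponential family. These two results raise a general question: after $\x$ has been reduced to what is informative about $\y$, does the remaining variable split into conditionally independent components in only one way?

Existing answers follow two routes. The first keeps the form~\eqref{bilinear} and uses linear algebra \citep{hyvarinen2016,sasaki2018,khemakhem2020}. The second allows general source densities and differentiates the demixing function twice \citep{hyvarinen2019}. It needs a joint rank condition, called variability, and a demixing function that is smooth and has a smooth inverse.

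On both routes, the true sources are compared with a restricted class of alternatives. The restriction matters, because learned features are seldom twice differentiable or invertible, and a sequence of smooth networks need not have a smooth limit. It also cannot simply be removed. The magnitude of a Laplace source with a modulated scale, a standard example in this literature, splits into arbitrarily many conditionally independent variables, namely its binary digits.

In this paper, we prove uniqueness among \emph{all measurable} alternatives. The key condition is the opposite of~\eqref{bilinear}: discarding a log-bilinear term from the conditional density should never discard information about the sufficient reduction. If the density is also analytic in a finite-dimensional, continuously distributed reduction, then this reduction has a unique finest decomposition (Theorem~\ref{theo:main}). The theorem assumes no generative model. It produces the components, which may be vectors of different dimensions, from the distribution of $(\x,\y)$.

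For scalar analytic sources, we obtain two further results. First, sources that are not exponential families are recovered by every sufficient representation with conditionally independent features, provided that their modulations nowhere repeat (Theorem~\ref{theo:ICA}). Second, they are approximately recovered by every representation with small excess log-loss (Theorem~\ref{theo:stable}). Neither result assumes any regularity of the encoder beyond measurability.

The challenge is that a measurable alternative cannot be differentiated. We overcome it by exchanging components between two independent observations. The exchange yields an equation that involves only the true conditional density, and this equation can be studied locally.

\section{Decomposition of a Conditional Density}
We first formulate the problem and the assumptions. Then, we state the main theorem and the proposition on which all of our results rest.

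\paragraph{Problem Formulation:}
All variables take values in standard Borel spaces. A \emph{function of} a variable means an almost surely equal measurable function of it, and two variables are \emph{equivalent} if each is a function of the other. The variable $\y$ lies in a Polish space $\calY$, for example an interval of time indices. Densities in $\y$ are taken with respect to a $\sigma$-finite measure of full support, which may be the marginal law of $\y$. We make the following assumption:
\begin{enumerate}
\item[(A1)] There is a measurable statistic $\tb=\tb(\x)$, with values in an open set $\calT\subset\RR^k$, $k\ge1$, and with a Lebesgue density, such that
\begin{align*}
 \log p(\y|\x)=\log q(\y|\tb)-\log Z(\tb),
\end{align*}
where $\log q(\y|\tb)$ is finite, continuous in $\y$, and real analytic in $\tb$.
\end{enumerate}
Thus, $\tb$ is a sufficient reduction in the sense of nonlinear SDR \citep{lee2013}. No smoothness is required of the map $\x\mapsto\tb$, of the density of $\tb$, or of $Z$. Since $\calT$ may be disconnected, piecewise analytic densities are included.

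\begin{definition}[Decomposition]
A \emph{decomposition} is a finite family $\z=(z_1,\dots,z_m)$ of functions of $\tb$ that are mutually independent given $\y$ and jointly sufficient, i.e., $\y\perp\x\,|\,\z$.
\end{definition}
The members of a decomposition may be scalars, vectors, discrete variables, or variables with singular laws.

\paragraph{Densities without a Log-Bilinear Part:}
We say that the conditional density has \emph{no log-bilinear part} if the following holds:
\begin{enumerate}
\item[(A2)] For every $d$ and all continuous functions $w_1,\dots,w_d$ on $\calY$, there is a Lebesgue null set outside of which
\begin{align*}
 \log q(\cdot|\tb)-\log q(\cdot|\tb')\in\mathrm{span}(1,w_1,\dots,w_d)\quad\text{implies}\quad\tb=\tb'.
\end{align*}
\end{enumerate}
For $d=0$, this says that $\tb$ is a minimal sufficient reduction. In general, it implies that whenever $\log q(\y|\tb)=\w(\y)^{\top}\h(\tb)+r(\y,\tilde{\tb})$ for some function $\tilde{\tb}$ of $\tb$, the variable $\tilde{\tb}$ already determines $\tb$.

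\paragraph{Existence and Uniqueness:}
The following theorem is our main result.
\begin{theorem}\label{theo:main}
Suppose that (A1) and (A2) hold. Then, there is a decomposition $(s_1,\dots,s_n)$ into $n\le k$ nonconstant variables with the following property. For every decomposition $(z_1,\dots,z_m)$, there is a partition of $\{1,\dots,n\}$ into possibly empty sets $I_1,\dots,I_m$ such that
\begin{align*}
 z_j\ \text{is equivalent to}\ (s_i)_{i\in I_j}\qquad\text{for all }j.
\end{align*}
In particular, the $s_i$ are unique up to order and equivalence. It is enough that (A2) holds for $d=7k^4$.
\end{theorem}
The proof is given in Appendix~\ref{app:main}.

As a consequence, suppose that $\x=\bm{f}(\s_1,\dots,\s_n)$, where $\bm{f}$ is any injective measurable map and the vectors $\s_i$ are conditionally independent. Suppose that no $\s_i$ is equivalent to a pair of nonconstant conditionally independent variables, and that (A1) and (A2) hold for $\tb=(\s_1,\dots,\s_n)$. Then, the $\s_i$ are the components in Theorem~\ref{theo:main}, so both their number and the vectors themselves are identifiable. This is a nonlinear counterpart of the uniqueness of linear independent subspace analysis \citep{gutch2012}.

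\paragraph{Prime Germs:}
Fix a dense sequence $\y_0,\y_1,\ldots$ in $\calY$, let $V=\RR^{\mathbb{N}}$, and put
\begin{align}
 \iota(g):=\bigl(g(\y_l)-g(\y_0)\bigr)_{l\ge1},\qquad L(\tb):=\iota\bigl(\log q(\cdot|\tb)\bigr). \label{def-L}
\end{align}
On continuous functions, the kernel of $\iota$ consists of the constants. Given $\y=\y_0$, a decomposition writes $L(\tb)$ as a sum of independent random vectors. This is the classical link between products of statistical experiments and convolution \citep{janssen1985}. We therefore study such sums through the local geometry of $L$.

\begin{definition}[Free maps and prime germs]
A map $F$ from an open subset of $\RR^j$ to $V$ is \emph{analytic} if all its coordinates are, and is an \emph{immersion} at $u$ if its derivative $DF(u)$ is injective. It is \emph{$\kappa$-free} if, for every subspace $W\subset V$ of dimension at most $\kappa$, the map $DF(u)$ is injective modulo $W$ for almost every $u$.

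Analytic immersions $F$ and $F'$ have the same \emph{germ} at $u$ and $u'$ if $F'=F\circ\tau+\mathrm{const}$ near $u'$, where $\tau$ is a local analytic diffeomorphism with $\tau(u')=u$. A germ of positive dimension is \emph{prime} if it is not of the form $F_1(u_1)+F_2(u_2)$ in any analytic coordinates with two nonempty blocks $u_1,u_2$.
\end{definition}
By induction on the dimension, every germ can be written as $\sum_iF_i(u_i)$ with prime factors $F_i$. We identify finite multisets with counting measures, so that their union is a sum.

\begin{proposition}\label{prop:prime}
Let $L$ be an analytic, $7k^4$-free map on an open subset of $\RR^k$.
\begin{enumerate}
\item[(i)] At every point $\tb$ where $L$ is an immersion, the multiset $\Xi(\tb)$ of prime factors of its germ is unique.
\item[(ii)] Suppose that $\tb$ has a Lebesgue density and $L(\tb)=A+B$ almost surely, where $A$ and $B$ are independent random elements of $V$. Then, $\Xi(\tb)=\Xi_1+\Xi_2$ almost surely, where the multiset $\Xi_1$ is a function of $A$ and the multiset $\Xi_2$ is a function of $B$.
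\end{enumerate}
\end{proposition}
The proof is given in Appendix~\ref{app:prime}.

Part (ii) assumes nothing about the laws of $A$ and $B$. It says that even an irregular decomposition can only distribute whole prime germs among its members. The proof shows that $\Xi$ respects almost every four-term additive relation, in the manner of a Freiman homomorphism \citep{tao2006}. Part (i) fails without freeness: the double translation hypersurfaces of Lie and Wirtinger are sums of curves in two different ways \citep{little1983}.

\section{Examples}\label{sec:examples}
This section shows that the assumptions hold in a simple regression model, and that (A2) cannot be dropped.

\paragraph{Many Sources and a Scalar Response:}
Let $y$ range over an open interval and let $s_i=a_iy+e_i$. The $e_i$ are standard Cauchy variables, independent of each other and of $y$, and $|a_1|,\dots,|a_n|$ are distinct and nonzero. With $\tb=\s$, we can take
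\begin{align*}
 \log q(y|\s)=\sum_{i=1}^n\psi_i(s_i,y),\qquad\psi_i(u,y):=-\log\bigl(1+(u-a_iy)^2\bigr).
\end{align*}
The $y$-derivative of $\psi_i(u,\cdot)$ is rational, with poles at $(u\pm\sqrt{-1})/a_i$. Different pairs $(i,u)$ have different poles, so the functions $\psi_i(u,\cdot)$ are linearly independent modulo constants. Their finite combinations that lie in a given space $\mathrm{span}(1,w_1,\dots,w_d)$ therefore involve only finitely many pairs $(i,u)$ in total. Removing the corresponding hyperplanes $\{s_i=u\}$ proves (A2). Since $n=k$, the $s_i$ are the components in Theorem~\ref{theo:main}.

Assumptions (A1) and (A2) persist if we multiply $p(\s|y)$ by any bounded positive measurable function of $\s$ and renormalize. Theorem~\ref{theo:main} thus also covers dependent versions of these sources.

\paragraph{Log-Bilinear Densities:}
The next three models satisfy (A1) when their parameters are continuous in $\y$, but the conclusion of Theorem~\ref{theo:main} fails.
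\begin{itemize}
\item If $\tb$ is Gaussian with mean $\bm{\lambda}(\y)$ and identity covariance, and $k\ge2$, then every rotation of $\tb$ gives a decomposition.
\item If $t_1$ and $t_2$ are conditionally independent gamma variables with modulated shapes and a common scale, then $(t_1+t_2,\,t_1/t_2)$ is a second decomposition \citep{lukacs1955}.
\item If $t$ is exponential with rate $\lambda(\y)$, then its binary digits are conditionally independent \citep{marsaglia1971}, and no finite decomposition is finest.
\end{itemize}

\section{Consequences for Representation Learning}
Theorem~\ref{theo:main} concerns functions of the minimal sufficient reduction. A learned representation is a function of the raw data, and it satisfies independence and sufficiency only approximately. We now treat both issues for scalar sources.

\subsection{Nonlinear Independent Component Analysis}
\paragraph{Problem Formulation:}
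Suppose that $\x$ is an injective measurable mixture of three kinds of variables: scalar sources $s_1,\dots,s_n$, further sources from finite-order exponential families, and nuisance variables. The sources are independent given $\y$, and the nuisance variables are independent of $\y$ given the sources. By Bayes' theorem,
\begin{align}
 \log p(\y|\x)=\sum_{i=1}^n\psi_i(s_i,\y)+\w(\y)^{\top}\h(\x)-\log Z(\x), \label{ICA-model}
\end{align}
where $\psi_i(s_i,\y)=\log p(s_i|\y)$, and the bilinear term collects the exponential-family sources. We use only the form~\eqref{ICA-model}, with the following assumptions:
\begin{enumerate}
\item[(I1)] $\s$ and $\h(\x)$ are measurable functions of $\x$, and $\s$ has a Lebesgue density on a product of open intervals. Each $\psi_i(u,\y)$ is analytic in $u$ and continuous in $\y$, and $\w$ is continuous.
\item[(I2)] No $s_i$ follows an exponential family of finite order: for each $i$, the functions $\psi_i(u,\cdot)$ span an infinite-dimensional space.
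\item[(I3)] The modulations nowhere repeat: if $\tau$ is an analytic diffeomorphism between subintervals and, for some functions $\bm{a},b,c$,
\begin{align*}
 \psi_i(u,\y)-\psi_j(\tau(u),\y)=\w(\y)^{\top}\bm{a}(u)+b(u)+c(\y)\qquad\text{for all }u,\y,
\end{align*}
then $i=j$ and $\tau$ is the identity.
\end{enumerate}
By the linear independence shown in Section~\ref{sec:examples}, the Cauchy model satisfies (I2) and (I3) for every $\w$. A source with a symmetric density should be replaced by its absolute value before (I3) is checked.

\paragraph{Identifiability among All Encoders:}
The following theorem covers both generative and discriminative estimation.
\begin{theorem}\label{theo:ICA}
Suppose that (I1)--(I3) hold. Let $z_1,\dots,z_m$ be functions of $\x$ that satisfy one of the following:
\begin{enumerate}
\item[(a)] They are mutually independent given $\y$, and $\y\perp\x\,|\,\z$.
\item[(b)] Their joint law has the same null sets as the product of their marginal laws, and $\log p(\y|\x)=\sum_j\phi_j(z_j,\y)-\log Z'(\x)$ almost everywhere, for some measurable $\phi_j$ and $Z'$.
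\end{enumerate}
Then, each $s_i$ is a function of exactly one $z_j$. If $\x$ is a function of $\s$, then each $z_j$ is equivalent to the group of sources that it determines. In that case, $n$ nonconstant features equal the sources up to order and equivalence.
\end{theorem}
The proof is given in Appendix~\ref{app:ICA}.

Condition (b) is the one relevant to score matching. If $\calY$ is a connected open set and the log-densities are continuously differentiable in $\y$, the required identity says that the additive model has zero Fisher divergence.

Both excluded situations can cause failure. Suppose first that two sources have the same conditional law, so that (I3) fails. Exchanging them on the event $\{s_1+s_2>0\}$ gives features that satisfy (a), although $s_1$ is a function of neither feature. Suppose next that $p(s_1|\y)\propto\rho(s_1)\exp(\bm{\lambda}(\y)^{\top}\bm{q}(s_1))$, of any finite order. Add a conditionally independent source $\bm{g}\sim N(\bm{\lambda}(\y),\bm{I})$, and use a nuisance variable to redraw $(s_1,\bm{g})$ given the sufficient statistic $\bm{q}(s_1)+\bm{g}$. The redrawn pair satisfies (a), but $s_1$ has a conditional density given this pair.

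\paragraph{Relation with Existing Nonlinear ICA Theory:}
The closest result is Theorem~1 of \citet{hyvarinen2019}. It treats the additive model in (b) with $m=n$, assumes variability at every point, and constrains the features to form a diffeomorphism. Its authors express the hope that the invertibility constraint is unnecessary. Under (I1)--(I3), Theorem~\ref{theo:ICA} replaces invertibility and smoothness by a condition on the null sets of the features. The same authors compare low-order exponential families to Gaussian sources in linear ICA \citep{comon1994}, and the discussion above extends this comparison to all finite orders. Neither theorem contains the other, since theirs allows non-analytic densities and exponential families of order two.

For one-dimensional factors, Proposition~\ref{prop:prime}(i) is essentially their second-derivative argument. Arguments of this type also underlie results for several views \citep{gresele2019}, stochastic processes \citep{halva2021,schell2023} and vector-valued sources \citep{setlur2020}, as well as the treatment of nonlinear ICA by \citet{yi2026}. All of them compare smooth solutions. The additional steps here are the uniqueness of prime factors of unknown dimensions and, above all, Proposition~\ref{prop:prime}(ii).

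\subsection{Approximate Representations}
\paragraph{Problem Formulation:}
We measure the violation of condition (a) by
\begin{align*}
 \Delta(\z):=I(\x;\y\,|\,\z)+\EE\,\KL\Bigl(p(\z|\y)\,\Big\|\,\prod_{j=1}^mp(z_j|\y)\Bigr),
\end{align*}
where $I$ is the conditional mutual information. By the chain rule, $\Delta(\z)$ is the smallest average Kullback--Leibler divergence from $p(\x,\z|\y)$ to a model of the form $q(\x|\z)\prod_jq_j(z_j|\y)$. It is therefore at most the excess log-loss of any such model that uses the encoder $\z$. Stochastic encoders are covered by appending their noise to $\x$.

\paragraph{Uniform Stability:}
The next theorem shows that a small loss is enough, however irregular the encoder is.
\begin{theorem}\label{theo:stable}
Suppose that (I1)--(I3) hold. For every $\eta>0$, there is $\epsilon>0$, depending only on $\eta$ and the joint law of $(\s,\h(\x),\y)$, with the following property. For every $m$ and all functions $z_1,\dots,z_m$ of $\x$ with $\Delta(\z)\le\epsilon$, there are indices $j(1),\dots,j(n)$ and measurable functions $g_i$ such that
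\begin{align*}
 \PP\bigl(|g_i(z_{j(i)})-s_i|>\eta\bigr)\le\eta\qquad\text{for all }i.
\end{align*}
If the bilinear term in~\eqref{ICA-model} is absent, then, in addition, for every $j\notin\{j(1),\dots,j(n)\}$ the law of $(z_j,\y)$ is within $\eta$ in total variation of the product of its marginals.
\end{theorem}
The proof is given in Appendix~\ref{app:stable}.

Thus, every estimator whose excess loss tends to zero in probability recovers each source from a single feature. The last statement gives separation as well. Without a bilinear term, if there are $n$ features and each is farther than $\eta$ from being independent of $\y$, then $i\mapsto j(i)$ is a permutation.

\paragraph{Relation with Existing Error Bounds:}
\citet{lyu2022} give finite-sample bounds for contrastive nonlinear ICA, using smoothness of the learned functions to control cross-derivatives. Theorem~\ref{theo:stable} gives no explicit rate, but its threshold is the same for all mixing functions, architectures and numbers of features. Its proof uses the classical shift-compactness of convolution factors \citep{linnik1977}. The resulting limits have no regularity, which is why the full generality of Proposition~\ref{prop:prime}(ii) is needed.

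\section{Conclusion}
We proved that an analytic conditional density without a log-bilinear part determines a unique finest decomposition of its finite-dimensional sufficient reduction, among all measurable decompositions. For scalar analytic sources that are not exponential families and whose modulations nowhere repeat, we obtained identifiability and uniform stability for arbitrary encoders. The results are population statements and do not provide an efficient algorithm. We leave open whether analyticity can be weakened, whether stability extends to vector-valued components, and how fast the recovery error decreases with the loss.

\appendix
\section{Proof of Proposition~\ref{prop:prime}}\label{app:prime}
We give $V$ the product topology. For a finite-dimensional subspace $W$, choose $\dim W$ coordinates that determine its elements, and let $\pi_Wv$ be $v$ minus the element of $W$ that agrees with $v$ in these coordinates. Then, $\pi_W$ is a continuous linear projection with kernel $W$, and it preserves analyticity.

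A nonzero analytic function on a connected open set vanishes only on a null set. Hence, finitely many analytic vectors on such a set attain their maximal rank almost everywhere.

We also use a \emph{sum rule}: if $F$ is $\kappa$-free on a subset of $\RR^j$ and $F'$ is $(\kappa+j)$-free, then $(u,u')\mapsto F(u)+F'(u')$ is $\kappa$-free. This follows by applying the freeness of $F'$ to $W+\mathrm{range}\,DF(u)$ and using Fubini's theorem. In particular, both $L$ and
\begin{align*}
 L^{(2)}(\tb,\tb'):=L(\tb)+L(\tb')
\end{align*}
are $(4k^4+2k)$-free. The first lemma therefore proves part (i).

\begin{lemma}\label{lem:unique}
Let $F$ be analytic and $(4k^4+2k)$-free on an open subset of $\RR^j$, where $j\le2k$. At every point where $F$ is an immersion, the multiset of prime factors of its germ is unique.
\end{lemma}
\begin{proof}
Suppose that near this point there are analytic coordinates $(a,b)$ and $(c,e)$, with nonempty blocks, such that
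\begin{align*}
 F=A(a)+B(b)=C(c)+E(e).
\end{align*}
Let $P$ be the field of projections onto the $a$-directions along the $b$-directions, and let $Q$ be that onto the $c$-directions along the $e$-directions. We work on a product of balls in $(a,b)$ on which both coordinate systems are defined and $F$ is an immersion.

\emph{Step 1: $A$ and $B$ are additive in $(c,e)$ modulo a fixed subspace.}
Let $O(a)$ and $O'(b)$ be the spans of the first and second partial derivatives of $A$ at $a$ and of $B$ at $b$. If $a$ and $b$ have dimensions $\alpha$ and $\beta$, these spaces have dimensions at most $2\alpha^2$ and $2\beta^2$. Put $\delta(W):=\max_a\dim\pi_WO(a)$. Start from $W=\{0\}$, and replace $W$ by $W+O'(b)$ as long as some $b$ makes $\delta$ decrease. This procedure stops with $\dim W\le4\alpha^2\beta^2\le4k^4$. For every $b$ and almost every $a$, we then have
\begin{align*}
 \dim\pi_{W+O'(b)}O(a)=\delta(W)\ge\dim\pi_WO(a),
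\end{align*}
which implies $O(a)\cap O'(b)\subset W$.

Any mixed derivative of $F$ in one $c$-variable and one $e$-variable vanishes. The corresponding derivative of $A(a(c,e))$ lies in $O(a)$, and it is the negative of that of $B(b(c,e))$, which lies in $O'(b)$. Both therefore lie in $W$ on a dense set, and everywhere by continuity. On a smaller product of balls in $(c,e)$, it follows that
\begin{align*}
 \pi_WA=A_1(c)+A_2(e),\qquad\pi_WB=B_1(c)+B_2(e).
\end{align*}
With $\bar F:=\pi_WF$, the derivatives of these four functions are
\begin{equation}\label{four}
\begin{aligned}
 DA_1&=D\bar F\,PQ,&DA_2&=D\bar F\,P(I-Q),\\
 DB_1&=D\bar F\,(I-P)Q,\quad&DB_2&=D\bar F\,(I-P)(I-Q).
\end{aligned}
\end{equation}
By freeness, $D\bar F$ is injective on an open dense set.

\emph{Step 2: $P$ and $Q$ commute.}
The range $R_1(c)$ of $DA_1$ depends only on $c$, and the range $R_2(e)$ of $DA_2$ depends only on $e$. By~\eqref{four}, $R_1(c)\subset\mathrm{range}\,D\bar F(c,e')$ for \emph{every} $e'$. Fix $e$ and apply freeness to $W+R_2(e)$, whose dimension is at most $4k^4+2k$. For almost every $(c,e')$, the range of $D\bar F(c,e')$ meets $R_2(e)$ only in zero. Hence, $R_1(c)\cap R_2(e)=\{0\}$ on a dense set of $(c,e)$.

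Since $DA_1(I-P)=-DA_2(I-P)$, both sides vanish on this set. Thus, $PQ(I-P)=0$ on a dense set, and so everywhere. The same argument with $B_1$ and $B_2$ gives $(I-P)QP=0$. Therefore, $PQ=PQP=QP$.

\emph{Step 3: a common refinement.}
The four products in~\eqref{four}, denoted by $\Pi_1,\dots,\Pi_4$ in the order written, are now complementary projections of constant rank. Where $D\bar F$ is injective, $\ker\Pi_1=\ker DA_1$ is the common kernel of exact forms, so it is involutive. By continuity, $\ker\Pi_1$ is involutive everywhere, and the same holds for the other three kernels.

The Frobenius theorem gives analytic submersions $u_1,\dots,u_4$ with $\ker Du_l=\ker\Pi_l$ near our point. Together they form a coordinate system, in which some blocks may be empty. Comparing kernels shows that $(u_1,u_2)$ reparametrizes $a$, $(u_3,u_4)$ reparametrizes $b$, $(u_1,u_3)$ reparametrizes $c$, and $(u_2,u_4)$ reparametrizes $e$. Any two blocks are separated by one of the two splittings. All mixed derivatives between blocks therefore vanish, and $F=\sum_{l=1}^4F_l(u_l)$.

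\emph{Step 4: uniqueness.}
Consider two factorizations into primes, with projections $P_i$ and $Q_l$. If either has a single factor, the germ is prime and there is nothing to prove. Otherwise, apply Step 3 with $a$ the $i$-th block of the first factorization and $c$ the $l$-th block of the second. If $P_iQ_l\ne0$, then $u_1$ is nonempty, and primality forces $u_2$ and $u_3$ to be empty. Thus, $P_i=Q_l$, and both factors equal the germ of $F_1$. Since $\sum_iP_i=\sum_lQ_l=I$, this matches the factors bijectively.
\end{proof}

For a finite measure $\lambda$ on a Polish space $\Omega$, let $\Lambda$ be the measure on finite multisets obtained by summing, over $r\ge0$, the images of $\lambda^{\otimes r}/r!$ under $(\omega_1,\dots,\omega_r)\mapsto\sum_i\delta_{\omega_i}$.

\begin{lemma}\label{lem:borel}
Germs can be identified with points of a Polish space $\Omega$ so that the germ of any analytic immersion is a Borel function of the base point. The map $\Xi$ is Borel. There is a finite nonatomic measure $\lambda$ on $\Omega$ such that the law of $\Xi(\tb)$ is absolutely continuous with respect to $\Lambda$ whenever $\tb$ has a Lebesgue density. In particular, $\Xi(\tb)$ almost surely misses any given $\lambda$-null set.
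\end{lemma}
\begin{proof}
Given a $j$-dimensional germ of $F$ at $u$, take the first set of $j$ coordinates of $V$, in a fixed enumeration, along which $DF(u)$ is invertible. Use these coordinates of $F-F(u)$ as parameters. Record the chosen set and all Taylor coefficients of $F-F(u)$ in these parameters. This record depends only on the germ, determines it by analyticity, and is Borel in $u$.

Let $r(\tb)$ be the number of prime factors at an immersion point $\tb$. The factorization $L=\sum_iF_i(u_i)$ at $\tb$ is valid on a neighborhood, which we take to be a product of balls consisting of immersion points. Thus, $r$ is lower semicontinuous. At every point of this neighborhood with the same value of $r$, the germs of the $F_i$ must again be prime, by Lemma~\ref{lem:unique}. Each level set of $r$ is covered by countably many such neighborhoods. Hence, the immersion points are covered by countably many Borel sets on which $\Xi=\sum_i\delta_{\omega_i(u_i)}$, where $\omega_i(u_i)$ is the germ of $F_i$ at $u_i$.

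Let $\lambda$ be a finite sum, or convergent series, with positive weights, of the images of Lebesgue measure under these maps $\omega_i$. Absolute continuity follows because $(u_1,\dots,u_r)$ has a density on each set. If $\lambda$ had an atom, a fixed nonzero vector would lie in the range of $DL$ on a set of positive measure, contrary to freeness.
\end{proof}

\begin{lemma}\label{lem:germ}
Let $F$ be analytic on an open subset of $\RR^j$ and an immersion almost everywhere. If the random points $u$ and $u'$ each have a Lebesgue density and $F(u)=F(u')$ almost surely, then the germs of $F$ at $u$ and $u'$ agree almost surely.
\end{lemma}
\begin{proof}
Cover the immersion points by countably many open sets $O$ such that, for some projection $\pi$ onto $j$ coordinates, $\pi F|_O$ is an analytic diffeomorphism onto an open set. On the open set $U_O:=\{v:\pi F(v)\in\pi F(O)\}$, define the analytic map $\tau:=(\pi F|_O)^{-1}\circ\pi F$.

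On the event $\{u\in O\}$, we have $u'\in U_O$, $\tau(u')=u$ and $F(\tau(u'))=F(u')$. On each of the countably many components of $U_O$, the equation $F\circ\tau=F$ holds either identically or only on a null set. Since $u'$ has a density, it almost surely holds identically near $u'$ on this event. As $F$ is almost surely an immersion at $u'$, the map $\tau$ is a local diffeomorphism there.
\end{proof}

\begin{proof}[Proof of part (ii)]
Draw $\tb'$ as a conditionally independent copy of $\tb$ given $L(\tb)$. Lemma~\ref{lem:germ} gives $\Xi(\tb)=\Xi(\tb')$ almost surely. Hence, $\Xi(\tb)=\varphi(L(\tb))$ for a Borel map $\varphi$.

Let $(A',B')$ be an independent copy of $(A,B)$. Each of
\begin{align*}
 A+B,\qquad A'+B',\qquad A+B',\qquad A'+B
\end{align*}
has the law of $L(\tb)$. Draw $\tb_1,\dots,\tb_4$, conditionally independently, from the law of $\tb$ given that $L(\tb)$ takes these four values. Then, $(\tb_1,\tb_2)$ is a pair of independent copies of $\tb$, and so is $(\tb_3,\tb_4)$. Both pairs have a density, and $L^{(2)}(\tb_1,\tb_2)=L^{(2)}(\tb_3,\tb_4)$.

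By Lemma~\ref{lem:germ}, the germs of $L^{(2)}$ at the two pairs agree. By Lemma~\ref{lem:unique}, so do their prime factors, that is, $\Xi(\tb_1)+\Xi(\tb_2)=\Xi(\tb_3)+\Xi(\tb_4)$. Therefore, almost surely,
\begin{align*}
 \varphi(A+B)+\varphi(A'+B')=\varphi(A+B')+\varphi(A'+B).
\end{align*}
Fix a value $(a',b')$ of $(A',B')$ for which this holds for almost every $(A,B)$. Let $S$ be the finite set of points in $\varphi(a'+b')$. By Lemma~\ref{lem:borel}, $\Xi(\tb)$ almost surely misses $S$. Restricting the identity to the complement of $S$ yields
\begin{align*}
 \Xi(\tb)=\varphi(A+b')|_{S^c}+\varphi(a'+B)|_{S^c},
\end{align*}
as required.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}
We use the Lusin--Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. We also use two elementary facts.
\begin{enumerate}
\item[(F1)] Let $z_1,\dots,z_m$ be independent, and write $\z_{-j}$ for all of them except $z_j$. A variable that is a function of $\z_{-j}$ for every $j$ is constant. Indeed, it is unchanged when each coordinate is averaged out in turn.
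\item[(F2)] If $z$ is a function of $(\xi,\xi')$, and $(z,\xi)$ is independent of $\xi'$, then $z$ is a function of $\xi$. Indeed, its conditional laws given $\xi$ and given $(\xi,\xi')$ coincide.
\end{enumerate}

\begin{proof}
\emph{Step 1: decompositions give independent sums.}
Let $\PP_{\y}$ be the law of $\x$ given $\y$. Whenever $p(\y)<\infty$, it has the positive density $p(\y|\x)/p(\y)$ with respect to the marginal law of $\x$. All these laws therefore have the same null sets.

Fix one or two decompositions. For almost every $\y$, the members of each are independent under $\PP_{\y}$, and by sufficiency the above density is a function of them. Such values of $\y$ are dense, and we choose the sequence in~\eqref{def-L} among them. For each fixed decomposition $\z$, the ratio $\mathrm{d}\PP_{\y_l}/\mathrm{d}\PP_{\y_0}$ is then the product of the density ratios of the $z_j$. Its logarithm is the $l$-th coordinate of $L(\tb)$ plus a constant. Hence,
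\begin{align}
 L(\tb)=\sum_{j=1}^mA_j(z_j)\quad\text{almost surely}. \label{sum}
\end{align}
We work under $\PP_{\y_0}$, where the summands are independent and $\tb$ has a density.

\emph{Step 2: $L$ is $7k^4$-free.}
Let $\dim W\le7k^4$. Choose continuous functions whose images under $\iota$ span $W\cap\iota(C(\calY))$. Applying (A2) to them shows that
\begin{align}
 \pi_WL\ \text{is injective outside a null set}. \label{injective}
\end{align}
If $\pi_WL$ were not an immersion almost everywhere, its maximal rank on some component of $\calT$ would be $r<k$. Near a point of rank $r$, complete $r$ of its coordinates to a coordinate system on a box. Then, $\pi_WL$ depends only on these $r$ variables. By Fubini's theorem, this contradicts~\eqref{injective}.

\emph{Step 3: $\Xi(\tb)$ determines $\tb$.}
If $\Xi(\tb)=\Xi(\tb')$, then the germs of $L$ at these points agree. Thus, $L\circ\tau=L+v$ near $\tb$, where $\tau$ is a local diffeomorphism and $v=L(\tb')-L(\tb)$. We claim that only countably many vectors $v$ occur in this way.

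Fix a set $O$ and a projection $\pi$ as in Lemma~\ref{lem:germ}, and a ball $O'$ from a countable basis. It suffices to consider those $v$ for which $L\circ\tau=L+v$ on $O'$ with a local diffeomorphism $\tau:O'\to O$. With $\Gamma:=L\circ(\pi L|_O)^{-1}$, they satisfy
\begin{align*}
 L(u)+v=\Gamma(\pi L(u)+\pi v)\qquad\text{for all }u\in O'.
\end{align*}
In particular, $v$ is determined by $\pi v\in\RR^k$. If there were uncountably many, we could find $v_0$ and $v_N\ne v_0$ among them such that $\pi v_N\to\pi v_0$ and the directions of $\pi v_N-\pi v_0$ converge to a unit vector $\theta$. Then,
\begin{align*}
 \frac{v_N-v_0}{\|\pi v_N-\pi v_0\|}\longrightarrow D\Gamma(\pi L(u)+\pi v_0)\,\theta\qquad\text{for every }u\in O'.
\end{align*}
The limit is nonzero and does not depend on $u$. It lies in the range of $DL$ throughout the open set $\tau_0(O')$, where $\tau_0$ corresponds to $v_0$. This contradicts freeness and proves the claim.

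Apply~\eqref{injective} to the span of each of these countably many vectors. Outside the union of the exceptional null sets, $\Xi$ is injective. Hence, $\tb$ is a function of $\Xi(\tb)$.

\emph{Step 4: different members use disjoint sets of germs.}
Fix $j$. By~\eqref{sum} and Proposition~\ref{prop:prime}, $\Xi(\tb)=\Xi_1+\Xi_2$, where $\Xi_1$ is a function of $z_j$ and $\Xi_2$ is a function of $\z_{-j}$. Since $z_j$ is a function of $\tb$, Step 3 gives a Borel map $\rho$ with $\rho(\Xi_1+\Xi_2)=\Xi_1$ almost surely.

For almost every tuple under $\lambda^{\otimes r}$, no subtuple belongs to a given $\Lambda$-null set. Lemma~\ref{lem:borel} therefore shows that $\Xi_1$ and $\Xi_2$ have densities $f_1$ and $f_2$ with respect to $\Lambda$. By independence,
\begin{align}
 \rho(\alpha+\beta)=\alpha\quad\text{for $\Lambda\otimes\Lambda$-almost all $(\alpha,\beta)$ with }f_1(\alpha)f_2(\beta)>0. \label{recover}
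\end{align}
By the definition of $\Lambda$, the mean measure of $\Xi_l$ has the $\lambda$-density $\omega\mapsto\int f_l(\delta_\omega+\alpha)\,\Lambda(\mathrm{d}\alpha)$. Let $G_l$ be the set where this density is positive, so that $\Xi_l$ is almost surely contained in $G_l$.

Suppose that $\lambda(G_1\cap G_2)>0$. By Fubini's theorem, there is a set of $(\alpha,\beta)$ of positive measure for which
\begin{align*}
 S(\alpha,\beta):=\{\omega:f_1(\delta_\omega+\alpha)f_2(\delta_\omega+\beta)>0\}
\end{align*}
has positive $\lambda$-measure. For almost all such $(\alpha,\beta)$ and almost all $\omega,\omega'\in S(\alpha,\beta)$, two applications of~\eqref{recover} give
\begin{align*}
 \delta_\omega+\alpha=\rho(\delta_\omega+\delta_{\omega'}+\alpha+\beta)=\delta_{\omega'}+\alpha.
\end{align*}
This forces $\omega=\omega'$, which is impossible because $\lambda$ is nonatomic. Thus, $\lambda(G_1\cap G_2)=0$.

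Write $\Xi$ for $\Xi(\tb)$ and put $\Omega_j:=G_1$. We have shown that $\Xi|_{\Omega_j}$ is a function of $z_j$, and that $\Xi|_{\Omega_j^c}$ is a function of $\z_{-j}$. By Step 3 and (F2),
\begin{align}
 z_j\ \text{is equivalent to}\ \Xi|_{\Omega_j}. \label{equivalent}
\end{align}

\emph{Step 5: the finest decomposition.}
By Lemma~\ref{lem:borel}, a restriction of $\Xi$ that is almost surely constant must be empty. For $j\ne l$, the restriction to $\Omega_j\cap\Omega_l$ is a function of each of two independent variables, so it is empty. The restriction to $\bigcap_j\Omega_j^c$ is empty by (F1). Therefore, $\Xi=\sum_j\Xi|_{\Omega_j}$.

Let $k_j$ be the total dimension of the germs in $\Xi|_{\Omega_j}$. The $k_j$ are independent and sum to $k$, so they are constant. By~\eqref{equivalent}, $k_j\ge1$ whenever $z_j$ is nonconstant. Hence, every decomposition has at most $k$ nonconstant members.

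The single variable $\tb$ is a decomposition. We can thus choose a decomposition $(s_1,\dots,s_n)$ into the largest possible number of nonconstant variables. Let $\z$ be any other decomposition. Apply the steps above to both, obtaining sets $\Omega_i'$ for the $s_i$ and $\Omega_j$ for the $z_j$, and put
\begin{align*}
 \xi_{ij}:=\Xi|_{\Omega_i'\cap\Omega_j}.
\end{align*}
Each $\xi_{ij}$ is a function of $s_i$ and also a function of $z_j$. Given $\y$, different rows of this array are therefore independent, and so are the entries within each row. The array determines $\Xi$, and hence $\tb$. It is thus a decomposition.

Every row has a nonconstant entry. By the maximality of $n$, it has exactly one, and its other entries are empty. Let $I_j$ be the set of rows whose nonconstant entry lies in column $j$. Then, \eqref{equivalent} shows that $z_j$ is equivalent to $(s_i)_{i\in I_j}$.

Finally, two decompositions into nonconstant variables that both have this property are groupings of each other. They therefore agree up to order and equivalence.
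\end{proof}

\section{Proof of Theorem~\ref{theo:ICA}}\label{app:ICA}
For any dense sequence $(\y_l)$, let $W$ be the span of the images under $\iota$ of the entries of $\w$, and put
\begin{align*}
 \gamma_i(u):=\pi_W\,\iota\bigl(\psi_i(u,\cdot)\bigr),\qquad F(\s):=\sum_{i=1}^n\gamma_i(s_i).
\end{align*}
By~\eqref{ICA-model}, $F(\s)=\pi_W\,\iota(\log p(\cdot|\x))$.

\begin{lemma}\label{lem:scalar}
Suppose that (I1)--(I3) hold for $\psi_i$ and $\w$. If $\s$ has any Lebesgue density and $F(\s)=A+B$ with independent $A$ and $B$, then each $s_i$ is a function of $A$ or a function of $B$.
\end{lemma}
\begin{proof}
Let $W'$ be finite-dimensional. If $\gamma_i'(u)\in W'$ on a set of positive measure, then this holds for every $u$ by analyticity. In that case, the functions $\psi_i(u,\cdot)$ span a finite-dimensional space, contrary to (I2). Hence, each $\gamma_i$ is $\kappa$-free for every $\kappa$, and so is $F$ by the sum rule.

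Let $\omega_i(u)$ be the germ of $\gamma_i$ at a point $u$ with $\gamma_i'(u)\ne0$. One-dimensional germs are prime, so the prime factors of $F$ are $\Xi(\s)=\sum_i\delta_{\omega_i(s_i)}$.

Suppose that $\omega_i(u_0)=\omega_j(u_0')$. Then, $\gamma_i-\gamma_j\circ\tau$ is constant near $u_0$, for a local diffeomorphism with $\tau(u_0)=u_0'$. Thus, $\psi_i(u,\cdot)-\psi_j(\tau(u),\cdot)$ differs from its value at $u=u_0$ by an element of $\mathrm{span}(1,\w)$. By (I3), $(i,u_0)=(j,u_0')$. The maps $\omega_i$ are therefore injective, with disjoint Borel images $\Omega_i$.

Proposition~\ref{prop:prime} gives $\Xi(\s)=\Xi_1+\Xi_2$, where $\Xi_1$ is a function of $A$ and $\Xi_2$ of $B$. The counts $\Xi_1(\Omega_i)$ and $\Xi_2(\Omega_i)$ are independent and sum to one, so they are constant. The multiset whose count is one contains $\omega_i(s_i)$ as its only point in $\Omega_i$, and this point determines $s_i$.
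\end{proof}

\begin{proof}[Proof of the theorem]
Under (a), choose $(\y_l)$ as in Step 1 of Appendix~\ref{app:main}, and work under $\PP_{\y_0}$. Under (b), choose $(\y_l)$ so that the additive identity holds almost surely at every $\y_l$. In this case, reweight the law of $\x$ by a positive function of $\z$ so that the $z_j$ become independent.

In both cases, the null sets are unchanged, $\s$ has a density, and $F(\s)=\sum_jA_j(z_j)$ with independent $z_j$. For each $j$, Lemma~\ref{lem:scalar} shows that $s_i$ is a function of $z_j$ or of $\z_{-j}$. Since $s_i$ is nonconstant, (F1) implies that the first alternative occurs for some $j$. By independence, it occurs for only one.

Suppose now that $\x$ is a function of $\s$, and let $I_j$ index the sources determined by $z_j$. Then, $z_j$ is a function of $\s$, and $(z_j,\s_{I_j})$ is independent of the remaining sources. By (F2), $z_j$ is a function of $\s_{I_j}$. If there are $n$ nonconstant features, each $I_j$ is nonempty and hence a singleton.
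\end{proof}

\section{Proof of Theorem~\ref{theo:stable}}\label{app:stable}
\begin{proof}
Consider a sequence of variables $\x^N$ and features $\z^N$ with $\Delta(\z^N)\le2^{-N}$, all having the same law of $(\s,\h,\y)$. The number of features may depend on $N$. It suffices to show that the errors in the theorem tend to zero along every such sequence. We omit $N$ from the notation and write $\|\cdot\|$ for the total variation norm.

\emph{Step 1: approximate additivity.}
Let $\PP_{\y}$ be the law of $(\x,\z)$ given $\y$. Define $\QQ_{\y}$ by drawing the $z_j$ independently from their laws under $\PP_{\y}$, and then drawing $\x$ from a fixed version of its conditional law given $\z$. The chain rule gives $\EE\,\KL(\PP_{\y}\|\QQ_{\y})=\Delta(\z)$. Since these numbers are summable, Pinsker's inequality shows that $\|\PP_{\y}-\QQ_{\y}\|\to0$ for almost every $\y$. Choose the dense sequence $(\y_l)$ among such values, and abbreviate $\PP_l:=\PP_{\y_l}$ and $\QQ_l:=\QQ_{\y_l}$.

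By~\eqref{ICA-model}, $\ell_l:=\log(\mathrm{d}\PP_l/\mathrm{d}\PP_0)$ is a fixed continuous function of $(\s,\h)$. The laws of $z_j$ under $\PP_l$ and $\PP_0$ have the same null sets. Therefore,
\begin{align*}
 \hat\ell_l:=\log\frac{\mathrm{d}\QQ_l}{\mathrm{d}\QQ_0}=\sum_jA_{jl}(z_j)
\end{align*}
with finite summands. For every $M$,
\begin{align*}
 \int_{\{\ell_l\le M\}}\bigl|e^{\hat\ell_l}-e^{\ell_l}\bigr|\,\mathrm{d}\QQ_0\le\|\QQ_l-\PP_l\|+e^M\|\QQ_0-\PP_0\|\longrightarrow0.
\end{align*}
Since $\ell_l$ is tight under $\QQ_0$, it follows that $\hat\ell_l-\ell_l\to0$ in $\QQ_0$-probability.

\emph{Step 2: splitting the features into two groups.}
Take any sequence of index sets $J=J_N$. Let $A^N$ and $B^N$ be the sums of $(A_{jl}(z_j))_{l\ge1}$ over $j\in J$ and $j\notin J$. They are independent under $\QQ_0$, and each coordinate of their sum is tight.

If $X$ and $Y$ are independent real variables and $(X',Y')$ is an independent copy, the symmetrization inequalities give
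\begin{align*}
 \PP(|X-\mathrm{med}\,X|>R)\le2\,\PP(|X-X'|>R)\le4\,\PP(|X+Y-X'-Y'|>R).
\end{align*}
After subtracting the coordinatewise medians of $A^N$ from $A^N$ and adding them to $B^N$, both sequences are thus tight in $V$.

Every subsequence therefore has a further subsequence along which $(\s,\h,A^N,B^N)$ converges in law to some $(\s,\h,A,B)$. In the limit, $(\s,\h)$ has its law under $\PP_0$, the variables $A$ and $B$ are independent, and $A+B=(\ell_l)_{l\ge1}$. Applying $\pi_W$ gives $F(\s)=\pi_WA+\pi_WB+\mathrm{const}$. By Lemma~\ref{lem:scalar}, $s_i$ is a function of $A$ or of $B$.

Fix $i$ and put $f:=\arctan s_i$. In the limit, $f$ can be approximated in $L^2$ by bounded continuous functions of $A$ alone or of $B$ alone. Convergence in law transfers these approximations to $A^N$ or $B^N$. Since the sets $J_N$ were arbitrary,
\begin{align}
 \delta_N:=\max_J\,\min\Bigl\{\EE_{\QQ_0}\bigl(f-\EE_{\QQ_0}[f|\z_J]\bigr)^2,\ \EE_{\QQ_0}\bigl(f-\EE_{\QQ_0}[f|\z_{J^c}]\bigr)^2\Bigr\}\longrightarrow0. \label{bipartition}
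\end{align}

\emph{Step 3: finding a single feature.}
We use a standard device from the analysis of dictatorship tests \citep{odonnell2014}. Under $\QQ_0$, the features are independent, so there is an orthogonal Hoeffding expansion
\begin{align*}
 \EE_{\QQ_0}[f|\z]=\EE_{\QQ_0}f+\sum_{S\ne\emptyset}f_S(\z_S),
\end{align*}
in which conditioning on $\z_J$ retains exactly the terms with $S\subset J$. By~\eqref{bipartition}, $v_N:=\sum_{S\ne\emptyset}\EE_{\QQ_0}f_S^2$ tends to the variance of $f$ under $\PP_0$, which is positive.

Let $S$ and $S'$ be independent random nonempty sets with probabilities $\EE_{\QQ_0}f_S^2/v_N$. For each $J$, one of the events $\{S\subset J\}$ and $\{S\subset J^c\}$ has probability at least $1-\delta_N/v_N$. Averaging over a uniformly random $J$ gives, for large $N$,
\begin{align*}
 \Bigl(1-\frac{\delta_N}{v_N}\Bigr)^2
 \le\PP\bigl(S\cup S'\subset J\ \text{or}\ S\cup S'\subset J^c\bigr)
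 =\EE\,2^{1-|S\cup S'|}
 \le\frac12+\frac12\max_j\PP(S=\{j\}).
\end{align*}
Hence, there is an index $j(i)$ such that $f-\EE_{\QQ_0}[f|z_{j(i)}]\to0$ in $L^2(\QQ_0)$.

Let $g_i(z_{j(i)})$ be the tangent of this conditional expectation. Since $s_i$ is tight, $g_i(z_{j(i)})-s_i\to0$ in probability under $\QQ_0$, and therefore under $\PP_0$. The density of the marginal law with respect to $\PP_0$ is a fixed integrable function of $(\s,\h)$. The convergence thus also holds under the marginal law, which proves the first statement.

\emph{Step 4: the remaining features.}
Suppose that the bilinear term is absent, and fix $\y$ with $p(\y)<\infty$. Then, $r:=\mathrm{d}\PP_{\y}/\mathrm{d}\PP_0$ is a fixed integrable function of $\s$. Given $\zeta>0$, approximate $r$ within $\zeta$ in $L^1(\PP_0)$ by a bounded continuous function of $\s$, and substitute $g_i(z_{j(i)})$ for each $s_i$. This gives a uniformly bounded function $G$ of $z_{j(1)},\dots,z_{j(n)}$ with $\limsup_N\EE_{\PP_0}|r-G|\le\zeta$.

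Any other feature $z_j$ is independent of $G$ under $\QQ_0$. For every event $H$ determined by $z_j$, it follows that
\begin{align*}
 |\PP_{\y}(H)-\PP_0(H)|=\bigl|\mathrm{Cov}_{\PP_0}(r,\mathbf{1}_H)\bigr|
 \le2\,\EE_{\PP_0}|r-G|+3\sup|G|\;\|\PP_0-\QQ_0\|.
\end{align*}
Since $\zeta$ is arbitrary, the laws of $z_j$ under $\PP_{\y}$ and $\PP_0$ approach each other in total variation, uniformly over these $j$. By dominated convergence in $\y$, the law of $(z_j,\y)$ approaches a product measure, and hence the product of its own marginals. This proves the second statement.
\end{proof}
\end{document}
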